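# Counting Flow Bursts in Stochastic Flow Networks with Delays: Protected and Overlapping Green Lights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Stochastic Flow Model (SFM) with delays, every flow burst in transit has its own state variables and generates its own events. We study the number $N(t)$ of such bursts when roads form loops, traffic splits at junctions, speeds are constant and there is no blocking. If the green periods of merging queues are separated by a positive clearance time, then $N(t)$ is bounded under every fixed-time plan, provided bursts enter the network at a bounded rate. Without clearance, $N(t)$ can grow polynomially while all queues stay bounded. Consider an open, strongly connected network in which every junction lies on a loop with no red lights, as happens with free right turns. Assume light but persistent demand, a common cycle, sufficiently long roads and Diophantine timing data. If the loop travel times span a rational vector space of dimension $r\ge2$ that does not contain the cycle length, we prove that $N(t)$ has exact order $t^r$. The number of bursts of size at least $\epsilon$ then has exact order $\min\{t,\log(1/\epsilon)\}^r$. In a second class of networks, again in light traffic, arbitrarily short overlaps of green periods cause polynomial growth for a set of road lengths of positive measure. All bounds hold on every sample path.

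## 1. INTRODUCTION

A Stochastic Flow Model (SFM) describes traffic as a fluid that accumulates at red lights and is released at green ones. Chen and Cassandras (2017) added transit delays to this description. In their model, the output of a queue travels as a *flow burst* and is added to the next queue when its head meets that queue's tail. They hold the bursts in transit in a finite bank of servers, whose number is set by the length of a vehicle. They analyze two intersections with at most one burst between them, and point out that the model extends to networks.

The main use of such models is gradient estimation through Infinitesimal Perturbation Analysis (IPA), whose cost is proportional to the number of events (Cassandras et al. (2010)). This is the basis of the scalable traffic light controllers in Chen and Cassandras (2023, 2024). The second of these papers treats grids with turning flows and uncontrolled right turns, and assigns clocks and events to each burst. In a network, however, bursts multiply at junctions and are absorbed in queues. It is therefore natural to ask which effect prevails: *do the fluid dynamics keep the number of bursts bounded?*

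To our knowledge, this question has not been studied. For related point-queue networks, Muralidharan et al. (2014) and Hosseini and Savla (2017) prove convergence to a periodic orbit. The latter also show that finitely many discontinuities occur in finite time. The multiplication of events in fluid simulation is known as the ripple effect (Liu et al. (2001)).

The closest mathematical work is that of Chernyshev and Tolchennikov (2021) and Pyatko and Chernyshev (2021). They obtain polynomial asymptotics for the number of points that move and branch on certain directed metric graphs. Those points have no size and are never stopped. Bursts are stopped by red lights and absorb the bursts close behind them, and this interaction can change the answer: in Section 6 it turns linear growth into boundedness.

The contribution of this paper is to show how the answer depends on the way flows merge.

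- If merging queues are separated by a clearance time, the number of bursts grows at most linearly under any controller. It is bounded under any fixed-time controller, even with unrelated cycle lengths (Theorem 1).
- If green periods overlap, we give a criterion for polynomial growth, valid for light traffic, a common cycle and Diophantine timing data (Theorem 2).
- Under the same restrictions, the criterion yields the exact order of growth for networks with free loops (Theorem 3) and for a class of networks with short overlaps (Theorem 4).

Section 2 defines the network model and gives a general upper bound. Section 3 treats protected merges. Section 4 proves the growth criterion, and Section 5 derives exact growth rates from it. Section 6 contains examples, including street grids.

## 2. STOCHASTIC FLOW NETWORKS WITH DELAYS

Consider a finite directed multigraph whose vertices are *junctions* and whose edges are *roads*. Road $i$ runs from junction $a(i)$ to junction $b(i)$, has length $L_i$, and ends in queue $i$. Fluid travels at speed $v$, and we set $\tau_i=L_i/v>0$. There is also at least one *entry queue* $e$, which receives an external flow $\alpha_e(t)$ and discharges into a junction $b(e)$. The total number of queues is $n$, and the network is empty at time $0$.

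Queue $i$ has content $x_i(t)$, a discharge capacity $h_i(t)\ge h>0$, and a light $G_i(t)\in\{0,1\}$. The processes $\alpha_e$ and $h_i$ may be random. Contents and lights are right-continuous. A switch of $G_i$ from $0$ (red) to $1$ (green) is an $R2G_i$ event. An entry queue obeys $\dot x_e=\alpha_e-h_eG_e$, except that $\dot x_e=0$ when $x_e=0$ and $\alpha_e\le h_eG_e$.

A *burst* is the fluid released by a queue during a maximal interval of positive outflow. The start of this interval is its *head time*, and its volume is its *size*. When a burst is released into junction $u$, each road $i$ with $a(i)=u$ receives a burst with the same head time and a fixed fraction $p_i>0$ of the fluid. The remainder leaves the network. Such proportional splitting is also used in Chen and Cassandras (2024).

We use the joining rule of Chen and Cassandras (2017), with zero tolerance. A burst on road $i$ with head time $s$ is *in transit* from time $s$ until the first time $t$ at which

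$$L_i-v(t-s)\le x_i(t).$$

It then *joins* the queue, and $x_i$ jumps by its size. If the jump reaches other heads, those bursts join at the same instant. Between joins, $\dot x_i=-h_iG_i\mathbf 1[x_i>0]$.

We call $s+\tau_i$ the *nominal time* of the burst. If it joins at time $t$ and finds content $x$, then

$$t\le s+\tau_i\le t+x/v. \tag{1}$$

Let $N(t)$ be the number of bursts in transit at time $t$, and let $N(t,\epsilon)$ be the number of those with size at least $\epsilon$. We make two standing assumptions.

**(A1)** There is no blocking: $x_i<L_i$, and every burst is fully released before it joins a queue.

**(A2)** Finitely many events occur in finite time. In any interval of unit length, each light has at most $B$ $R2G$ events and each entry queue starts at most $B$ bursts.

**Ancestry.** A burst is *primary* if it leaves an entry queue, or if it leaves queue $i$ with an $R2G_i$ time as its head time. Otherwise it is *secondary*.

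**Lemma 1.** If a secondary burst leaves queue $i$ with head time $t$, then this queue is empty just before $t$, and it is joined at $t$ by a burst with nominal time $t$.

**Proof:** The light is green at $t$. Since $t$ is not an $R2G_i$ time, it is also green just before $t$. There is no outflow just before $t$, so the queue is then empty. Hence some burst joins at $t$ and finds zero content, and (1) applies. $\blacksquare$

Choose one such joining burst. It comes from a burst released into $a(i)$ with head time $t-\tau_i$, which we call the *parent*. Following parents back to a primary burst gives queues and head times $(i_0,t_0),\dots,(i_K,t_K)$ with

$$b(i_{k+1})=a(i_k),\qquad t_{k+1}=t_k-\tau_{i_k},\qquad G_{i_k}(t_k)=1. \tag{2}$$

We call $K$ the *age* of the burst. Clearly $K\le t_0/\tau_{\min}$.

The *duration* $\tau(w)$ of a directed walk $w$ is the sum of its travel times. Let $V$ be the vector space over $\mathbb Q$ spanned by the durations of closed walks, and let $r=\dim V$. The next lemma is the lattice-point count familiar from metric graphs.

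**Lemma 2.** Walks with at most $K$ roads have $O((K+1)^r)$ distinct durations. At any time, $O((K+1)^r)$ bursts in transit have age at most $K$. In particular, $N(t)=O((t+1)^r)$ under any controller.

**Proof:** Such a walk decomposes into a simple path and at most $K$ simple cycles. The durations of simple cycles generate a free abelian group of rank $r$. In a fixed basis of this group, a sum of at most $K$ of them has coordinates $O(K)$. This proves the first claim.

A burst in transit at $t$ has its head time in $(t-\tau_{\max},t]$. This time is the head time of a primary burst plus the duration of a walk. For each duration, (A2) leaves $O(1)$ choices of the primary burst. Finally, at most $n^2$ bursts in transit share a head time. $\blacksquare$

## 3. PROTECTED MERGES

A controller is *protected*, with clearance $\eta\in(0,1]$, if two different queues that discharge into the same junction are never green at times less than $\eta$ apart. This holds automatically when no flows merge, as in an artery without turns.

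A controller is *fixed-time* if the green set of each light $i$ is $s_i+[0,\theta_i)+C_i\mathbb Z$, with $0<\theta_i\le C_i$. If $\theta_i=C_i$, the light is never red, and we call the light and its road *free*.

For a protected fixed-time controller, decrease $\eta$ if necessary so that $\eta\le C_i-\theta_i$ for all lights that are not free. Define

$$P=n\prod_C\lceil C/\eta\rceil ,$$

where the product is over the distinct cycle lengths. Let $d$ be the smallest nonzero value of $\operatorname{dist}(\tau(w),C_j\mathbb Z)$ over all queues $j$ and all closed walks $w$ with at most $P$ roads. Set $d=\infty$ if there is no such value. Note that $d>0$ for all parameter values.

**Theorem 1.** Assume (A1), (A2) and a protected controller.

*(i)* If all bursts released up to time $t$ have age at most $K$, then

$$N(t)\le B(K+1)\sum_{\text{roads }i}\lceil\tau_i/\eta\rceil .$$

Hence $N(t)=O(t+1)$.

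*(ii)* If the controller is also fixed-time, every burst has age at most $P(1+\theta_{\max}/d)$. Hence $N(t)$ is bounded by a constant that depends on the flow processes only through $B$.

**Proof:** *(i)* Consider the bursts released into one junction with head times in a half-open interval $I$ of length $\eta$. By protection, they all leave the same queue $i$, so their head times are distinct. The parents of the secondary ones are released into $a(i)$ with distinct head times in $I-\tau_i$.

By induction, for each $k$ their $k$th ancestors leave a single queue at distinct times within one interval of length $\eta$. At most $B$ of these ancestors are primary. Thus at most $B$ of the original bursts have age exactly $k$. Sum over $k\le K$, and for each road $i$ cover $(t-\tau_i,t]$ by $\lceil\tau_i/\eta\rceil$ such intervals.

*(ii)* Take a chain (2) with $K\ge P$. Cut each circle $\mathbb R/C\mathbb Z$ into $\lceil C/\eta\rceil$ half-open arcs of length at most $\eta$. By the pigeonhole principle, there are $0\le k_1<k_2\le P$ such that $i_{k_1}=i_{k_2}$ and

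$$T:=t_{k_1}-t_{k_2}\equiv d_j \pmod{C_j},\qquad |d_j|<\eta,\quad\text{for every queue } j .$$

Here $T$ is the duration of a closed walk with $q=k_2-k_1\le P$ roads. We claim that

$$i_{k+q}=i_k,\qquad t_{k+q}=t_k-T\qquad (k_1\le k\le K-q). \tag{3}$$

This holds for $k=k_1$. Suppose it holds for some $k<K-q$. Then $t_{k+q+1}=t_{k+1}-T$, and the queues $j=i_{k+1}$ and $i_{k+q+1}$ discharge into the same junction. Light $j$ is green at $t_{k+1}$, hence by periodicity at $t_{k+q+1}+d_j$. Light $i_{k+q+1}$ is green at $t_{k+q+1}$. Protection forces the two queues to coincide, which proves (3).

Now write $K=k+lq$ with $k_1\le k<k_2$ and $l\ge1$, and let $j=i_K=i_k$. Burst $k$ of the chain is secondary, so $j$ is a road and $t_k$ is not an $R2G_j$ time. Burst $K$ is primary, so $t_K=t_k-lT$ is an $R2G_j$ time. It follows that $j$ is not free and that $T\notin C_j\mathbb Z$. In particular, $|d_j|\ge d$.

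By (3), light $j$ is green at all the times $t_K+md_j$, $m=0,\dots,l$. Consecutive times differ by less than a red period, so they all lie in one green period. Therefore $l|d_j|<\theta_j$, and $K\le P+P\theta_{\max}/d$. $\blacksquare$

With a common cycle, the backward step (2) is a partially defined interval translation mapping in the sense of Boshernitzan and Kornfeld (1995). The proof uses the gaps that the clearance time leaves between its intervals of continuity.

## 4. OVERLAPPING GREEN LIGHTS

When green periods overlap, bursts from different routes can interleave. To obtain a lower bound on $N(t)$, we must show that many of them escape absorption. We use the following assumptions.

**(B1)** The controller is fixed-time with a common cycle $C$. There are $\gamma,\kappa>0$ with the following property: an integer combination of the numbers $C,s_i,\tau_i$, whose coefficients have absolute sum at most $M$, is either zero or at least $\gamma M^{-\kappa}$ in modulus.

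**(B2)** The network is open: from every junction one can reach a junction at which a positive fraction of the fluid leaves. No entry light is free, and $\theta_e<\tau_{\min}$ for every entry $e$.

**(B3)** $0<\alpha_{\min}\le\alpha_e(t)\le\lambda$ for all $e$ and $t$.

The Diophantine condition in (B1) allows rational relations. By Liouville's inequality, it holds whenever the data are algebraic numbers. By the Borel–Cantelli lemma, it holds for a rational signal plan and almost all travel times, also when some travel times are constrained to be equal.

The phrase *in light traffic* means for $\lambda\le\lambda_0$, where $\lambda_0\in(0,h]$ depends only on the network (including $p_i,h,v$) and the signal plan.

### 4.1 Sizes of Bursts

Label the fluid, serve queues in first-in first-out order, and split all labels proportionally. The *hop count* of a fluid particle is the number of roads it has entered.

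**Lemma 3.** Assume (B1)–(B3). There are $c_1>0$ and $\rho\in(0,1)$, independent of $\lambda$, such that the following hold in light traffic, with $M_k=c_1\lambda\rho^k$.

*(i)* At any time, the volume of fluid in the network with hop count at least $k$ is at most $M_k$.

*(ii)* All fluid that joins queue $i$ during $[t,t+M_0/h]$ is already on road $i$ at time $t$.

Moreover, (A1) and (A2) are satisfied.

**Proof:** By (B3), each green period of an entry light produces exactly one burst. Choose $\mu>0$ so small that $\mu\le h\theta_{\min}$ and

$$\theta^*+\mu/h+\mu/v<\tau_{\min},\qquad \theta^*=\max\{\mu/h,\ \max_e\theta_e\}.$$

We argue up to the first time at which the total content of the network reaches $\mu$.

Suppose that all bursts with head times before $t$ are released within time $\theta^*$. By (1), a burst that joins queue $i$ during $[t,t+\mu/h]$ has head time at most

$$t+\mu/h+\mu/v-\tau_i<t-\theta^*.$$

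It is therefore entirely on road $i$ at time $t$. Consequently, a burst leaving road queue $i$ with head time $t$ is released within time $\mu/h$. By induction on head times, all bursts are released within time $\theta^*$. This gives (A1), and gives *(ii)* with $\mu$ in place of $M_0$. It also gives (A2), since every transit takes at least $\tau_{\min}-\mu/v$.

Every interval of length $2C$ contains a full green period, which can discharge a volume $\mu$. A particle thus spends at most $\Delta=\tau_{\max}+2C$ at an entry or on a road. After a time $z$ in the network, its hop count is at least $z/\Delta-1$.

By openness, the fraction of any input that ever enters $k$ roads is at most $c_0\rho_0^k$, with $\rho_0\in(0,1)$. The volume in *(i)* is therefore at most

$$n\lambda\int_0^\infty c_0\rho_0^{\max\{k,\,z/\Delta-1\}}\,dz\le c_1\lambda\rho^k$$

for any fixed $\rho\in(\rho_0,1)$ and a suitable $c_1$. If $c_1\lambda<\mu$, the case $k=0$ shows that the total content never reaches $\mu$. $\blacksquare$

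A burst whose head has traveled far might still be large, because it could absorb fresh fluid. The Diophantine condition limits this. Define

$$\Lambda_k(u)=\{s+mC+\tau(w)\},$$

where $s$ is $0$ or one of the $s_i$, $m\in\mathbb Z$, and $w$ is a possibly empty walk with at most $k$ roads that ends at $u$.

By Lemma 1, the head time of a burst released into $u$ lies in some $\Lambda_k(u)$. The least such $k$ is its *level*. Primary bursts have level $0$. By (B1), there is $\gamma_1>0$ such that

$$|t-t'|\ge\gamma_1(k+1)^{-\kappa}\quad\text{for distinct } t,t'\in\Lambda_k(u). \tag{4}$$

Indeed, if $|t-t'|\le1$, then $t-t'$ is a combination with coefficients $O(k+1)$. Set

$$\ell_k=M_k(1/h+1/v).$$

In light traffic, $\ell_k<\gamma_1(k+1)^{-\kappa}$ for all $k$.

**Lemma 4.** Assume (B1)–(B3) and light traffic. Let a burst of level $k$ leave road queue $i$ with head time $t_0$. Then all its fluid has hop count at least $k$, and its size is at most $M_k$. Every burst that joins queue $i$ during its release has nominal time in $[t_0,t_0+\ell_k]$.

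**Proof:** By Lemma 3, the size is at most $M_0$ and the release ends by $t_0+M_0/h$. Together with (1), this settles the case $k=0$.

For $k\ge1$, we use induction on head times. The burst is secondary, so the queue is empty just before $t_0$. Consider in order the bursts that join during the release, starting with those that join at $t_0$.

Suppose that those considered so far carry only fluid with hop count at least $k$. By Lemma 3, their total size is at most $M_k$. The next one must then join by time $t_0+M_k/h$, and it finds content at most $M_k$. By (1), its nominal time $t'$ lies in $[t_0,t_0+\ell_k]$.

It follows that $t'\notin\Lambda_{k-1}(b(i))$. If $t'=t_0$, this is the definition of the level, and otherwise it follows from (4). On the other hand, if the joining burst was released into $a(i)$ with level $k'$, then $t'\in\Lambda_{k'+1}(b(i))$. Hence $k'+1\ge k$.

By the induction hypothesis, which is trivial for entry bursts, its fluid has hop count at least $k'+1\ge k$ on road $i$. This extends the supposition to all joining bursts, and the three claims follow. $\blacksquare$

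A burst of size at least $\epsilon$ thus has level $O(\log(1/\epsilon))$. By Lemma 2, $\Lambda_k(u)$ has $O((k+1)^r)$ points in any interval of length $\tau_{\max}$. Combining this with the bound on $N(t)$ in Lemma 2, we obtain, for large $t$ and small $\epsilon$,

$$N(t,\epsilon)=O\big(\min\{t,\log(1/\epsilon)\}^r\big). \tag{5}$$

We call the intervals $(t',t'+\ell_k]$, with $k\ge0$ and $t'\in\Lambda_k(u)$, the *shadows* at $u$. They do not depend on the sample path.

**Lemma 5.** Assume (B1)–(B3) and light traffic, and let $\omega>\ell_0$. Suppose a burst on road $i$ has nominal time $t$, light $i$ is green on $[t-\omega,t+\omega]$, and $t$ lies in no shadow at $b(i)$. Then the burst joins at time $t$, and all its fluid leaves queue $i$ in a burst with head time $t$.

**Proof:** By (1), it joins at a time $t_1\in[t-M_0/v,t]$, when the light is green. So it joins during the release of a burst with some head time $t_0\le t_1$ and some level $k$. Lemma 4 gives $t\in[t_0,t_0+\ell_k]$. Since $t$ lies in no shadow, $t_0=t_1=t$. The release lasts at most $M_0/h<\omega$, so it ends with an empty queue. $\blacksquare$

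### 4.2 Paths Avoiding Sparse Obstacles

The shadows can be dense in time, so a fixed periodic route may run into one. We need routes that steer around all of them, and the following deterministic lemma supplies these. Its path-raising step is adapted from Lipschitz percolation (Dirr et al. (2010)), with separation on many scales taking the place of independence.

Write $|\cdot|$ for the $\ell^1$ norm. A path in $\mathbb N^D$, where $\mathbb N=\{0,1,\dots\}$, is *monotone* if each step increases one coordinate by one.

**Lemma 6.** For each $D\ge2$ there is $\epsilon_D>0$ with the following property. Let $O_\nu\subset\mathbb N^D\setminus\{0\}$ be countably many sets, such that distinct points of $O_\nu\cup\{0\}$ are at least $R_\nu$ apart. Suppose that $\sum_\nu R_\nu^{-1/2}\le\epsilon_D$. Then, for every integer $K\ge1$, at least $K^D/2$ points $m$ with $K\le|m|\le4DK$ can be reached from $0$ by monotone paths that avoid every $O_\nu$.

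**Proof:** Take $\epsilon_D\le1/10$, so that $5\sqrt{R_\nu}\le R_\nu/2$. Call a point *exposed* if it lies within $5\sqrt{R_\nu}$ of $O_\nu$ for some $\nu$. The origin is not exposed. Let $Q$ be the box

$$(D-1)K\le m_1<2(D-1)K,\qquad K\le m_j<2K\quad(j\ge2).$$

If $z\in O_\nu$ exposes a point of $Q$, then $R_\nu\le|z|\le4DK+R_\nu/2$. Hence both $R_\nu$ and $|z|$ are at most $8DK$. By separation, there are $O((K/R_\nu)^D)$ such points $z$, and each exposes $O(R_\nu^{D/2})$ points.

So $O(K^D\sum_\nu R_\nu^{-D/2})$ points of $Q$ are exposed. For small $\epsilon_D$, this is at most half of $Q$. It remains to show that every unexposed $m\in Q$ can be reached.

Put $S=|m|$ and $\chi=m_1/S\in[1/3,2/3]$. Fix a monotone path $\pi$ in $\mathbb N^{D-1}$ from $0$ to $(m_2,\dots,m_D)$, and label the point $(y,\pi(k-y))$ by $(k,y)$. The distance between the points labeled $(k,y)$ and $(k',y')$ is

$$|y-y'|+|(k-y)-(k'-y')|.$$

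Consider functions $f$ on $\{0,\dots,S\}$ with $f(0)=0$, $f(S)=m_1$ and increments in $\{0,1\}$. The graph of such a function is a monotone path from $0$ to $m$.

Start with $f(k)=\lfloor\chi k\rfloor$. While the graph of $f$ contains an obstacle $z=(k,y)\in\bigcup_\nu O_\nu$, treat it as follows. Define

$$g_z(k')=y+1-\max\{k-k',0\}.$$

If $g_z(0)>0$ or $g_z(S)>m_1$, declare failure. Otherwise replace $f$ by $\max\{f,g_z\}$, which is a function of the same kind. Each replacement raises $f$ above $z$, so no obstacle is treated twice and the procedure terminates. If it does not fail, it produces the required path.

Suppose that it fails. Each treated obstacle lies on the initial graph, or on the graph of $g_z$ for an obstacle $z$ treated earlier. Tracing back from the failure, we find distinct obstacles $z_1,\dots,z_M$ and an endpoint $z_{M+1}\in\{0,m\}$ such that:

- $z_1$ lies on the initial graph;
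- $z_{j+1}$ lies on the graph of $g_{z_j}$ for $j<M$;
- $z_{M+1}$ lies below the graph of $g_{z_M}$.

Write $z_j=(k_j,y_j)$ and $E_j=y_j-\chi k_j$. The form of $g_z$ and the range of $\chi$ give

$$E_{j+1}\le E_j+1-\tfrac13|k_{j+1}-k_j| .$$

Since $E_1\le0$ and $E_{M+1}=0$, we obtain $\sum_j|k_{j+1}-k_j|\le3M$.

Also, $|z_{j+1}-z_j|\le2+|k_{j+1}-k_j|$. For $j<M$, this follows from the form of $g_z$. For $j=M$, it holds because both points lie on the current monotone path. Thus the chain has total length at most $5M$.

Since $z_{M+1}$ is not exposed, any $O_\nu$ containing some $z_j$ has $\sqrt{R_\nu}<M$. By separation, it contains at most $1+5M/R_\nu$ of the $z_j$. Therefore

$$M\le\sum_{\nu:\sqrt{R_\nu}<M}\Big(1+\frac{5M}{R_\nu}\Big)\le6M\sum_\nu R_\nu^{-1/2}<M,$$

which is a contradiction. $\blacksquare$

### 4.3 A Criterion for Polynomial Growth

A walk is *clear from time $s$* if a point that starts along it at $s$, and never stops, meets every light in the interior of its green set.

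A *green-wave family of rank $D$* consists of a junction $o$, a time $y$, closed walks $w_0,\dots,w_D$ at $o$, and real *drifts* $\delta_j\equiv\tau(w_j)\pmod C$, with the following properties.

**(a)** $\delta_0<0$, $\ \delta_1,\dots,\delta_D>0$, and the $D+1$ drifts are linearly independent over $\mathbb Q$.

**(b)** Every $w_j$ is clear from every time in $J=[y,\ y+|\delta_0|+\max_j\delta_j]$.

**(c)** For some entry $e$, there is a possibly empty *access walk* $w$ from $b(e)$ to $o$ that is clear from $s_e$ and has $s_e+\tau(w)\equiv y\pmod C$.

**Theorem 2.** Assume (B1)–(B3), and suppose there is a green-wave family of rank $D\ge2$. In light traffic, there is $c>0$ such that, on every sample path,

$$N(t,\epsilon)\ge c\min\{t,\log(1/\epsilon)\}^D$$

for all sufficiently large $t$ and sufficiently small $\epsilon$. In particular, $N(t)\ge ct^D$ for large $t$.

**Proof:** We encode routes as lattice paths and shadows as obstacles.

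**(1)** *Routes.* For $m\in\mathbb N^D$, let $\phi(m)\in[0,|\delta_0|)$ be the residue of $\sum_{j\ge1}m_j\delta_j$ modulo $|\delta_0|$. By (a), $\phi$ is injective.

To the lattice step from $m$ to $m'$ that increases coordinate $j$, associate the walk $w_j$ followed by $\lfloor(\phi(m)+\delta_j)/|\delta_0|\rfloor$ copies of $w_0$. If this walk starts at $y+\phi(m)$ modulo $C$, it ends at $y+\phi(m')$ modulo $C$. Each of its constituent closed walks starts in $J$ modulo $C$, so it is clear.

The access walk, followed by the walks associated with a monotone path from $0$, is thus a route that is clear from every $R2G_e$ time. Since $J$ is compact, there is $\omega>0$ such that every light on every such route is green within $\omega$ of the passing time. We take $\lambda$ so small that $\ell_0<\min\{\omega,1\}$.

**(2)** *Obstacles.* Let $Z$ be the finite set of durations of initial segments of the walks associated with single steps. For each triple $\nu=(k,\zeta,t')$ with $\zeta\in Z$ and $t'\in\bigcup_u\Lambda_k(u)$, define

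$$O_\nu=\{m:\ 0<y+\phi(m)+\zeta-t'\le\ell_k\}.$$

The shadows are $C$-periodic. Hence, if $m$ lies in no $O_\nu$, no step out of $m$ meets a light during a shadow.

The set $O_\nu$ is empty unless $t'$ lies in a fixed bounded interval. We retain only those triples. By Lemma 2, there are $O((k+1)^r)$ of them for each $k$.

If $m\in O_\nu$, then $y+\phi(m)+\zeta-t'$ is a nonzero combination of the kind in (B1), with coefficient sum $O(|m|+k+1)$. If $m,m'\in O_\nu$ are distinct, then $\phi(m)-\phi(m')$ is a nonzero combination with coefficient sum $O(|m-m'|)$. Both numbers have modulus at most $\ell_k$. So (B1) gives a constant $c_2>0$, independent of $\lambda$, such that

$$|m|+k+1\ge2c_2\ell_k^{-1/\kappa},\qquad |m-m'|\ge2c_2\ell_k^{-1/\kappa}.$$

Put $R_\nu=c_2\ell_k^{-1/\kappa}$. For small $\lambda$, we have $R_\nu\ge k+1$ for all $k$. Then $0\notin O_\nu$, and $O_\nu\cup\{0\}$ is $R_\nu$-separated. Moreover,

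$$\sum_\nu R_\nu^{-1/2}=O\Big(\lambda^{1/(2\kappa)}\sum_{k\ge0}(k+1)^r\rho^{k/(2\kappa)}\Big),$$

which is at most $\epsilon_D$ for small $\lambda$. Thus Lemma 6 applies.

The access walk also avoids the shadows. If it has $k_0$ roads, each of its passing times lies in the corresponding set $\Lambda_{k_0}(u)$. By (4), that time is at least $\gamma_1(\max\{k,k_0\}+1)^{-\kappa}$ away from every other point of $\Lambda_k(u)$. For small $\lambda$, this exceeds $\ell_k$ for all $k$.

**(3)** *Counting.* For each of the at least $K^D/2$ points $m$ given by Lemma 6, fix a path avoiding the obstacles. Its route has between $K$ and $c_3K$ roads, for a constant $c_3$. Start the route at the $R2G_e$ time for which it ends at a time $t_m\in(t,t+C]$. If

$$C/\tau_{\min}\le K\le t/(c_3\tau_{\max}),$$

the starting time lies in $[0,t]$.

At that time, entry $e$ starts a burst of size at least $\alpha_{\min}\theta_e$. Apply Lemma 5 at each light of the route. It shows that, at time $t$, a burst following the route is in transit and has size at least $\alpha_{\min}\theta_e\,p_{\min}^{c_3K}$.

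One burst can arise in this way from only $O(1)$ points $m$. Indeed, $t_m$ exceeds its head time by the duration of a walk, and this duration is at most $C+\tau_{\max}$. So $t_m$ has $O(1)$ possible values. Each value determines $\phi(m)$ modulo $C$, and $\phi$ is bounded and injective.

Taking $K$ to be the integer part of a sufficiently small multiple of $\min\{t,\log(1/\epsilon)\}$ completes the proof. $\blacksquare$

## 5. EXACT GROWTH RATES

We write $f\asymp g$ if $f/g$ lies between two positive constants for all large $t$ and small $\epsilon$. The constants do not depend on the sample path.

### 5.1 Free Loops

**Theorem 3.** Assume (B1)–(B3). Suppose that the road graph is strongly connected and that every junction lies on a directed cycle of free roads. If $r\ge2$ and $C\notin V$, then in light traffic

$$N(t)\asymp t^r,\qquad N(t,\epsilon)\asymp\min\{t,\log(1/\epsilon)\}^r .$$

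**Proof:** The upper bounds are Lemma 2 and (5). By Theorem 2, it suffices to construct a green-wave family of rank $r$.

Take an entry $e$, and set $o=b(e)$ and $y=s_e$, with an empty access walk. Fix a free cycle $f_u$ through each junction $u$. Since $C\notin V$, the positive multiples of $\tau(f_u)$ are dense modulo $C$.

Let $V'\subset V$ be the span of the durations of the closed walks at $o$ that are clear from $y$. We first show that $V'=V$. Any closed walk at $o$ can be made clear from $y$ by inserting suitably many laps of $f_{a(i)}$ before each road $i$.

If the resulting walk visits $u$, it remains clear when $Q\ge1$ further laps of $f_u$ are inserted there, provided $Q\tau(f_u)$ is close enough to $C\mathbb Z$. Every junction is visited by some closed walk at $o$, so $\tau(f_u)\in V'$ for all $u$. Subtracting the inserted laps shows that $V'$ contains the duration of every closed walk at $o$. By strong connectivity, $V'=V$.

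Choose closed walks $w_1'=f_o,w_2',\dots,w_r'$ at $o$ that are clear from $y$ and whose durations form a basis of $V$. They are clear from all times in $[y,y+2\omega]$ for some $\omega>0$.

Append laps of $f_o$ to each $w_j'$ to obtain a walk $w_j$ with a drift $\delta_j\in(0,\omega)$. Let $w_0$ consist of laps of $f_o$, with a drift $\delta_0\in(-\omega,0)$. Then (b) and (c) hold.

For $j=0,1$, we have $\delta_j=Q_j\tau(f_o)-m_jC$ with integers $m_j$ and $Q_j>0$. The opposite signs imply $m_0/Q_0\ne m_1/Q_1$. So the span of $\delta_0,\delta_1$ contains both $\tau(f_o)$ and $C$. Hence the $r+1$ drifts span $V\oplus\mathbb QC$, which has dimension $r+1$. This proves (a). $\blacksquare$

The order of growth does not depend on the green durations of the roads that are not free. A burst can circulate on a free cycle until the light it needs is green.

**Events.** In Theorem 3, transit times are bounded above and away from zero. The number of joining events in $[0,T]$ therefore has order $T^{r+1}$, and an IPA algorithm that tracks every burst must process all of them. The proof of Theorem 1 shows that this number is $O(T)$ under a protected fixed-time plan.

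### 5.2 Short Overlaps

Free lights are not necessary for growth. Consider a strongly connected road graph $H$, and let $r_H$ be its number of roads minus its number of junctions plus one. Add a single entry $e$, whose junction lies outside $H$ and is connected to a junction $o$ of $H$ by one road $i_0$.

**Theorem 4.** Suppose this network is open and $r_H\ge3$. Fix a rational fixed-time plan with common cycle $C$ and $\theta_{\max}<C/2$. Suppose that, at each junction of $H$, all incoming roads are green on some common open interval, however short. Then there is a nonempty open set of travel-time vectors such that, for almost every vector in it, under (B3) and in light traffic,

$$N(t)\asymp t^{\,r_H-1}.$$

**Proof:** For each junction $u$ of $H$, choose $t_u\in[0,C)$ in the common interval, modulo $C$. Let $t_{b(e)}=s_e\in[0,C)$. We consider travel times

$$\tau_i=2C+t_{b(i)}-t_{a(i)}+\xi_i$$

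with $\xi$ small. Then (B2) holds, and (B1) holds for almost all $\xi$. A point that enters road $i$ at $t_{a(i)}+z$ reaches its light at $t_{b(i)}+z+\xi_i$, modulo $C$.

The road-count vectors of the closed walks at $o$ span the cycle space of $H$, which has dimension $r_H$. Choose such walks $w_0,\dots,w_{r_H-1}$ with independent count vectors, and let $\delta_j$ be the sum of $\xi_i$ along $w_j$.

The $\delta_j$ are independent linear forms in $\xi$. So the sign conditions in (a) define a nonempty open cone, and (a) holds almost everywhere in this cone. With $y=t_o+\xi_{i_0}$, conditions (b) and (c) hold for all sufficiently small $\xi$. Theorem 2 gives the lower bound.

For the upper bound, require also that $|\xi_i|<C-2\theta_{\max}$. A burst released into a junction $u$ of $H$ has head time $t_u+z$ modulo $C$, with $|z|<\theta_{\max}$. Suppose it is the parent of a burst leaving road $i$, whose corresponding offset is $z'$. Then $z'-z-\xi_i$ is a multiple of $C$ of modulus less than $C$, so it is zero.

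Consequently, the sum of $\xi_i$ along the part of any chain (2) that lies in $H$ has modulus less than $C$. After removing a simple path, the count vector of this part is an integer point of the cycle space. It has norm $O(t)$, and the nonzero linear form $\xi$ is $O(1)$ on it. There are $O(t^{r_H-1})$ such points, hence that many possible durations. The argument of Lemma 2 completes the proof. $\blacksquare$

Suppose each junction has at most two incoming roads, with one green period ending just after the other begins. A slight shortening of the green periods can then make the plan protected. By Theorem 1, this replaces the growth in Theorem 4 by boundedness for all road lengths.

## 6. EXAMPLES

**1. Street grids.** Consider a rectangular grid of two-way streets with $F\ge2$ blocks, in which all turns except U-turns are allowed. Represent the entrance of each directed street by a junction, and each of its turning lanes by a road with the length of that street. This road graph is strongly connected.

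Suppose the rightmost movement from every street is free. Taking the rightmost movement permutes the directed streets, so every junction lies on a free cycle. For almost all street lengths, the block perimeters are rationally independent, so that $r\ge F$, and also $C\notin V$.

For a rational common-cycle plan, Theorem 3 therefore applies to almost all street lengths, under (B2), (B3) and in light traffic. With nine blocks, $N(t)$ grows at least as fast as $t^9$, although the total fluid content never exceeds $c_1\lambda$.

**2. One loop and two loops.** Take one junction and one entry with $C=1$ and green period $[0,1/2)$. Assume (B3) and light traffic. With two free loops, travel times $\sqrt2$ and $\sqrt3$, and $p_i=1/3$, Theorem 3 gives $N(t)\asymp t^2$.

Now remove the second loop. Without absorption, each entry burst would circulate forever and $N(t)$ would grow linearly. In fact, $N(t)$ is bounded.

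To see this, note that each entry burst places a volume of at least $\alpha_{\min}/6$ on the loop, with an integer head time $m$. Let $b=\min\{\alpha_{\min}/(6v),1/2\}$. A burst with head time in $(m,m+b)$ is reached by the jump of the queue when that entry burst joins. It joins before its nominal time and cannot be a parent.

Rotation by $\sqrt2$ enters $(0,b)$ modulo $1$ within a bounded number of steps from any starting point. Hence ages are bounded, and Lemma 2 bounds $N(t)$. This shows that Theorem 2 fails for $D=1$ and Theorem 3 fails for $r=1$.

**3. A nearly perfect green wave.** Take one junction, $C=1$, and an entry with green period $[0.6,0.9)$. Add one loop with green period $[0,0.5)$, $p=1/2$ and $\tau=2+1/Q$, where $Q\ge40$ is an integer. This plan is protected, with $\eta=0.1$, $P=20$ and $d=1/Q$. Theorem 1 gives $N(t)=O(Q)$.

Assume (B3) and sufficiently light traffic, depending on $Q$. Entry bursts join the loop queue on red, so eventually every green period of the loop starts with a primary burst. All the sets $\Lambda_k$ lie in $(10Q)^{-1}\mathbb Z$, and no point of this lattice lies in a shadow.

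By Lemma 5, each of these primary bursts has descendants at all phases $l/Q$ with $1\le l<Q/2$. Every transit lasts more than one cycle, so eventually $N(t)\ge Q/2$. The factor $1/d$ in Theorem 1 is therefore of the right order for a bound that is uniform in the demand.

## 7. CONCLUSIONS AND FUTURE WORK

We have shown that the number of bursts in an SFM with delays depends on how merges are controlled. With a clearance time and fixed-time control, finitely many burst servers represent the fluid model exactly for all time. With free loops or overlapping green periods, under the conditions of Theorems 3 and 4, no finite number suffices. Most of the additional bursts are very small: in Theorem 3, the number of size at least $\epsilon$ saturates at order $\log^r(1/\epsilon)$.

Our growth results require light traffic, a common cycle and Diophantine timing data. We have not determined the range of loads over which the growth persists. We have also not settled the borderline case of merging green periods with neither clearance nor overlap. A further problem is to bound the error in IPA estimates when bursts smaller than $\epsilon$ are discarded.
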